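\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tc}{\overline{\mathbb{T}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

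\title{A Short Regret Analysis for Reinforcement Learning\\ with Action-Triggered Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Action-Triggered Sporadically Traceable Markov Decision Process (ATST-MDP), the agent sees the state only at random times, whose law depends on its actions. Ryabchenko and Mou proved a regret bound for optimistic least-squares value iteration in linear ATST-MDPs with an approximate feature map. We give a short, self-contained proof of their theorem for the same algorithm. Its only concentration tools are Hoeffding's lemma and Markov's inequality. The main device is a supermartingale built from the reciprocal of the Gram determinant, which replaces four separate estimates. The proof also gives a stronger result. With $K$ episodes, dimension $d$ and discount factor $\gamma$, the regret is $\widetilde O(\sqrt{d^3K(1-\gamma)^{-3}})$, with no additional terms, whenever the feature error is at most $\sqrt{d(1-\gamma)/K}$. The earlier bound reaches this rate only for errors of order $1/K$.
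\end{abstract}

\section{Introduction}

In many Reinforcement Learning (RL) problems, an action determines both how the system moves and how likely the agent is to see the result. Ryabchenko and Mou~\cite{RM} model this by ATST-MDPs, in which action $a$ reveals the next state with probability $\beta(a)$. The agent learns nothing between two observations, so its real decision is which sequence of actions to follow until it next sees the state.

When the underlying MDP is linear, the value of such a sequence is linear in a feature vector of dimension $2d$. The algorithm ATST-LSVI-UCB of~\cite{RM} runs optimistic value iteration on an approximation of these features with uniform error $\epsilon$. The main theorem of that paper~\cite[Theorem~5.1]{RM} states that, for $\epsilon\le\sqrt{(1-\gamma)/K}$, the regret is with probability at least $1-p$ at most
\begin{equation}\label{eq:old}
\widetilde O\Big(\sqrt{d^3K(1-\gamma)^{-3}\iota^2}+d^2(1-\gamma)^{-2}\iota+\epsilon\sqrt{d^2K^3(1-\gamma)^{-5}\iota}\Big),
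\end{equation}
where $\iota$ is a logarithmic factor that carries the dependence on $p$.

The original proof splits the regression error into six terms, and controls the random ones by a self-normalized inequality for vector martingales. It then sums the exploration bonuses along the realized trajectories. That step uses Azuma's inequality, a Chernoff bound, the elliptical potential lemma and a determinant-doubling argument. We show that none of these is needed.

\paragraph{Contributions.}
We reprove \eqref{eq:old} at full strength without using any lemma of~\cite{RM}.
\begin{itemize}
\item We bound the \emph{expected} bonuses directly. A large expected bonus makes the reciprocal of the Gram determinant contract in expectation. One application of Markov's inequality then replaces all four tools of the summation step (Section~\ref{sec:simple} and Lemma~\ref{lem:potential}).
\item We treat the regression by one identity and one union bound over scalar martingales, working throughout with the features that the algorithm uses (Lemma~\ref{lem:regression}). The linear structure enters through a single expectation (Section~\ref{sec:linear}).
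\item The resulting bound has explicit constants, consists of the first term of \eqref{eq:old} alone, and holds for a range of $\epsilon$ that is larger by a factor $\sqrt d$ (Section~\ref{sec:guarantee}).
\end{itemize}

\paragraph{Related work.}
The model, the feature map and the algorithm are due to~\cite{RM}, whose proof is the only earlier one of \eqref{eq:old} known to us. It adapts the analysis of \emph{linear MDPs} by Jin et al.~\cite{JYWJ}. From that analysis we keep the backward induction for optimism and the union bound over a parametric class of value functions. The closest other analysis concerns \emph{stochastic shortest paths}: Chen, Jain and Luo~\cite{CJL}, following Vial et al.~\cite{VPSS}, share one Gram matrix across stages, pad episodes with zero features, and compare each regression with the backup of the computed value function. We do the same. Bounding \emph{least-squares errors} by scalar exponential martingales and discretization is familiar from general function approximation~\cite{RVR,WSY}. Our Cauchy--Schwarz bound on the bias is the projection argument of Zanette et al.~\cite{ZLKB}.

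\emph{Determinant potentials} are classical~\cite{LW,APS}. There are versions for matrix increments~\cite{ZCA}, staged updates~\cite{LS} and conditional expectations~\cite{HLLY}. Passing from realized to expected quantities by exponential moments is also standard~\cite[Chapter~13]{Zhang}. Lemma~\ref{lem:potential} merges these ideas into one calculation, in a form that we have not seen elsewhere.

\section{Problem Setting}\label{sec:setting}

\paragraph{ATST-MDPs.}
The model has a measurable state space $\cS$, a finite action set $\cA$, a transition kernel $P$, rewards $r:\cS\times\cA\to[0,1]$, a discount factor $\gamma\in(0,1)$ and observation probabilities $\beta:\cA\to[0,1]$. Playing $a$ in state $s$ earns $r(s,a)$ and moves the system to a state drawn from $P(\cdot|s,a)$. The episode then terminates with probability $1-\gamma$. If it continues, the new state is revealed with probability $\beta(a)$, an event called a \emph{data-burst}. The accumulated reward is revealed at data-bursts and at termination. We write $B=(1-\gamma)^{-1}$ for the mean length of an episode.

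\paragraph{Segments and value functions.}
A \emph{segment} starts at an observed state $s$ and follows a sequence $\ba\in\cA^{\N}$ until the first data-burst or termination. Its outcome is its total reward $R$ and the next observed state $s'$, with $s'=\bot$ on termination. We make $\bot$ absorbing with zero reward, and extend \emph{all value functions and feature maps by zero at $\bot$}. The \emph{backup} of a bounded measurable $V:\cS\to\R$ is
\[
\T V(s,\ba)=\E[R+V(s')\mid s,\ba].
\]
An \emph{augmented policy} $\pi$ chooses each action as a function of the last observed state and the actions played since. From an observed state $s$ it therefore follows a fixed sequence $\ba^\pi(s)$. Let $V^\pi(s)\in[0,B]$ be its expected total reward in an episode, which equals its expected discounted reward in the process without termination. Conditioning on the first segment gives
\begin{equation}\label{eq:renewal}
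V^\pi(s)=\T V^\pi(s,\ba^\pi(s)).
\end{equation}
The benchmark is $V^*=\sup_\pi V^\pi$.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\norm{x}$ for the Euclidean norm, and $\norm{x}_M=\sqrt{x^\top Mx}$. Logarithms are natural. Policies, feature maps and tie-breaking rules are taken to be measurable.

\section{Linearity of the Backup}\label{sec:linear}

The structural hypothesis is the one used in~\cite{RM}.

\begin{assumption}[Linear MDP, \cite{JYWJ}]\label{ass:linear}
We have $P(\cdot|s,a)=\pair{\phi(s,a),\mu(\cdot)}$ and $r(s,a)=\pair{\phi(s,a),\theta}$, where $\phi(s,a),\theta\in\R^d$ and $\mu$ is a vector of $d$ signed measures. They satisfy $\norm{\phi(s,a)}\le1$, $\norm{\theta}\le\sqrt d$ and $\norm{|\mu|(\cS)}\le\sqrt d$.
\end{assumption}

Fix $s$ and $\ba=(a_1,a_2,\dots)$, and let $\tilde s_1=s,\tilde s_2,\dots$ be the chain obtained by playing $\ba$ forever. Put $\phi_h=\E\,\phi(\tilde s_h,a_h)$, and let $q_h=\gamma^{h-1}\prod_{i<h}(1-\beta(a_i))$ be the probability that the segment lasts at least $h$ rounds. The \emph{action-sequence feature map} is
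\begin{equation}\label{eq:psi}
\psi(s,\ba)=\frac12\sum_{h\ge1}q_h\begin{bmatrix}(1-\gamma)\,\phi_h\\ \gamma\beta(a_h)\,\phi_h\end{bmatrix}\in\R^{2d}.
\end{equation}
This is the map of~\cite[Section~4.1]{RM}. The matrix series given there results from substituting $\phi_h^\top=\phi(s,a_1)^\top M_{a_2}\cdots M_{a_h}$, where $M_a=\int d\mu(s)\,\phi(s,a)^\top$. We will not need these matrices. The next statement is the linear representation of~\cite{RM}, which we prove directly in Appendix~\ref{app:linear}.

\begin{proposition}[Linearity]\label{prop:linear}
For measurable $V:\cS\to[-B,B]$, let $v[V]=2\big(B\theta,\int V\,d\mu\big)\in\R^{2d}$. Then $\T V=\pair{\psi,v[V]}$ and $\norm{v[V]}\le3\sqrt d\,B$.
\end{proposition}

Since $\psi$ depends on the dynamics, the learner is given only an approximation, fixed before the first episode.

\begin{definition}[\cite{RM}]
A map $\hpsi:\cS\times\cA^\N\to\R^{2d}$ is \emph{$\epsilon$-admissible} if $\norm{\hpsi-\psi}\le\epsilon$ and $\norm{\hpsi}\le1$ everywhere, and each $\hpsi(s,\cdot)$ is continuous in the product topology.
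\end{definition}

The space $\cA^\N$ is compact and metrizable, so the maxima over $\ba$ below are attained and are measurable in $s$.

\section{Episodic Learning and Regret Analysis}\label{sec:learning}

The agent plays $K$ episodes. Before episode $k$ it chooses a policy $\bpi^k$, which may use a different augmented policy in each segment. An adversary who knows the past then chooses the initial state $s^k_1$. Denote segment $u$ of this episode by $(s^k_u,\ba^k_u,R^k_u,s^k_{u+1})$, and let $\E_k$ be expectation given all earlier episodes and $s^k_1$. The regret is
\[
\cR_K=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V^*(s^k_1)-V^{\bpi^k}(s^k_1),\qquad V^{\bpi^k}(s^k_1)=\E_k\sum_{u\ge1}R^k_u .
\]

\subsection{The Algorithm ATST-LSVI-UCB}

We recall Algorithm~1 of~\cite{RM}, with horizon $H$, bonus scale $\rho$ and ridge parameter $\lambda=1$. It stores the first $H$ segments of each episode, and the segment that ends in $\bot$ counts as one of them. We pad shorter episodes to $H$ segments using the absorbing state. The added segments have zero features and do not affect the algorithm.

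List the stored segments in chronological order as $(s_\tau,\ba_\tau,R_\tau,s'_\tau)$, and put $x_\tau=\hpsi(s_\tau,\ba_\tau)$. Before episode $k$ there are $N^k=(k-1)H$ of them. We also write $x^k_u=\hpsi(s^k_u,\ba^k_u)$. The regression targets, Gram matrix and ridge estimate for a function $V$ are
\[
y_\tau(V)=\min\{R_\tau,H\}+V(s'_\tau),\qquad
\Lambda_k=I+\sum_{\tau\le N^k}x_\tau x_\tau^\top,\qquad
w_k[V]=\Lambda_k^{-1}\sum_{\tau\le N^k}x_\tau\,y_\tau(V).
\]

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{ATST-LSVI-UCB, episode $k$.} Write $V^k_u(s)=\max_{\ba}Q^k_u(s,\ba)$ for $s\in\cS$.

\smallskip
\emph{Planning.} Set $Q^k_u=B$ on $\cS\times\cA^\N$ for $u\ge H$. For $u=H-1,\dots,1$, set
\[
U^k_u=\pair{\hpsi,\,w_k[V^k_{u+1}]}+\rho\norm{\hpsi}_{\Lambda_k^{-1}},\qquad Q^k_u=\min\{U^k_u,B\}.
\]
\emph{Execution.} In segment $u=1,2,\dots$, follow a sequence $\ba^k_u$ that maximizes $Q^k_u(s^k_u,\cdot)$.
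}}
\end{center}

\subsection{Theoretical Guarantees}\label{sec:guarantee}

For $p\in(0,1)$ we use the parameters of~\cite{RM}, with the unspecified absolute constant in $\rho$ set to $42$:
\begin{equation}\label{eq:params}
H=\lceil B\log(KB)\rceil+1,\qquad \iota=\log(2dKH/p),\qquad \rho=42\,dH\sqrt\iota .
\end{equation}

\begin{theorem}[Regret of ATST-LSVI-UCB]\label{thm:main}
Let Assumption~\ref{ass:linear} hold, and let $\hpsi$ be $\epsilon$-admissible with $\epsilon\le\sqrt{d(1-\gamma)/K}$. With the parameters \eqref{eq:params}, with probability at least $1-p$,
\[
\cR_K\le214\,\iota\sqrt{d^3H^3K}.
\]
\end{theorem}

Appendix~\ref{app:regret} contains the proof. Since $H\le B(\log(KB)+2)$, the bound is $\widetilde O(\sqrt{d^3K(1-\gamma)^{-3}\iota^2})$, and the hidden factors do not depend on $p$. It therefore implies \eqref{eq:old}, for every observation function $\beta$. At $\epsilon=\sqrt{(1-\gamma)/K}$ the last term of \eqref{eq:old} is linear in $K$, whereas Theorem~\ref{thm:main} still gives the rate $\sqrt K$.

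\subsection{Where the Analysis Simplifies}\label{sec:simple}

\paragraph{One supermartingale sums the bonuses.}
The gap $\Delta_k$ is an expectation, and we keep it as one. Let
\begin{equation}\label{eq:Sm}
S_k=\sum_{u=1}^H\norm{x^k_u}_{\Lambda_k^{-1}},\qquad m_k=\min\{1,\E_kS_k\}.
\end{equation}
Optimism bounds $\Delta_k$ by $2\rho m_k$ plus a small deterministic error. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contraction}
\E_k\frac{\det\Lambda_k}{\det\Lambda_{k+1}}\le1-\frac{m_k^2}{2H}.
\end{equation}
Thus $\exp\big(\sum_{j<k}m_j^2/(2H)\big)/\det\Lambda_k$ is a supermartingale. Since $\det\Lambda_{K+1}\le(1+KH)^{2d}$, the sum $\sum_km_k^2$ is small with high probability. No trajectory noise is left for Azuma's inequality, and long episodes need not be counted by a Chernoff bound. Inequality \eqref{eq:contraction} also handles a whole episode at once, so there are no intermediate Gram matrices to compare by determinant doubling.

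\paragraph{The test direction joins the union bound.}
The value functions depend on the data, so we take a union bound over their $O(d^2)$ parameters, as in~\cite{JYWJ,RM}. Adding the $2d$ coordinates of a test direction changes only a constant. All martingales are then scalar, and no self-normalized inequality is required.

\paragraph{The feature error multiplies a small vector.}
The proof in~\cite{RM} moves between $\hpsi$ and $\psi$ in inner products with the estimated weights, whose norm bound grows like $\sqrt K$. We change feature maps once, in an inner product with $v[V]$, whose norm is at most $3\sqrt d\,B$. This removes the repeated conversions, and with them the last term of \eqref{eq:old}.

\section{Discussion and Future Work}

The weaker accuracy requirement lowers the cost of estimating the features. By~\cite[Corollary~4.9]{RM}, accuracy $\epsilon<1$ is obtained from $\widetilde O(d^3B^2/\epsilon^2)$ exploratory samples, with the coverage constants suppressed. For $K>d$, the rate $\widetilde O(\sqrt{d^3B^3K})$ therefore needs $\widetilde O(Kd^2B^3)$ such samples, compared with $\widetilde O(K^2d^4B^4)$ in~\cite{RM}.

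Two features of the original result remain. The algorithm needs an oracle that maximizes over $\cA^\N$, and the union bound over $O(d^2)$ parameters makes the bonus scale linear in $d$. We do not know whether that union bound can be avoided for this algorithm.

\begin{thebibliography}{99}
\small
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al and Cs.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{CJL} L.~Chen, R.~Jain and H.~Luo. Improved no-regret algorithms for stochastic shortest path with linear MDP. \emph{ICML}, 2022. arXiv:2112.09859.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.
\bibitem{HLLY} R.~Huang, D.~Li, Y.~Liang and J.~Yang. Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242, 2026.
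\bibitem{JYWJ} C.~Jin, Z.~Yang, Z.~Wang and M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020. arXiv:1907.05388.
\bibitem{LW} T.~L.~Lai and C.~Z.~Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10(1):154--166, 1982.
\bibitem{LS} Z.~Li and G.~Stoltz. A direct approach for handling contextual bandits with latent state dynamics. arXiv:2604.08149, 2026.
\bibitem{RVR} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem{RM} A.~Ryabchenko and W.~Mou. Reinforcement learning with action-triggered observations. \emph{ICML}, 2026. arXiv:2510.02149.
\bibitem{VPSS} D.~Vial, A.~Parulekar, S.~Shakkottai and R.~Srikant. Regret bounds for stochastic shortest path problems with linear function approximation. arXiv:2105.01593, 2021.
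\bibitem{WSY} R.~Wang, R.~Salakhutdinov and L.~F.~Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. \emph{NeurIPS}, 2020. arXiv:2005.10804.
\bibitem{ZCA} A.~Zanette, C.-A.~Cheng and A.~Agarwal. Cautiously optimistic policy optimization and exploration with linear function approximation. \emph{COLT}, 2021. arXiv:2103.12923.
\bibitem{ZLKB} A.~Zanette, A.~Lazaric, M.~Kochenderfer and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020. arXiv:2003.00153.
\bibitem{Zhang} T.~Zhang. \emph{Mathematical Analysis of Machine Learning Algorithms}. Cambridge University Press, 2023.
\end{thebibliography}

\appendix

\section{Linearity of the Backup: Proof}\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
For a fixed sequence $\ba$, the termination and observation coins are independent of the chain $(\tilde s_h)$. The segment includes round $h$ with probability $q_h$, and ends there in a data-burst with probability $q_h\gamma\beta(a_h)$. By Assumption~\ref{ass:linear}, $\E\,r(\tilde s_h,a_h)=\pair{\phi_h,\theta}$ and $\E\,V(\tilde s_{h+1})=\pair{\phi_h,\int V\,d\mu}$. Hence
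\[
\T V(s,\ba)=\sum_{h\ge1}q_h\Big(\pair{\phi_h,\theta}+\gamma\beta(a_h)\pair{\phi_h,\textstyle\int V\,d\mu}\Big)=\pair{\psi(s,\ba),v[V]}.
\]
The series converges absolutely because $q_h\le\gamma^{h-1}$. Both $B\theta$ and $\int V\,d\mu$ have norm at most $\sqrt d\,B$, so $\norm{v[V]}\le\sqrt{8d}\,B$.
\end{proof}

\section{Episodic Learning: Proofs}\label{app:regret}

We work under the hypotheses of Theorem~\ref{thm:main}, and put
\[
\zeta=4d\sqrt{H/K},\qquad L=e^\iota=2dKH/p.
\]
The inequalities $B\log B\ge B-1$ and $\gamma\le e^{-1/B}$ give
\begin{equation}\label{eq:horizon}
1<B\le H,\qquad B\gamma^{H-1}\le1/K\le\zeta/4.
\end{equation}
In particular $H\ge2$ and $\iota\ge1$. If $H\zeta>B$, then $\cR_K\le KB<4d\sqrt{H^3K}$ and the theorem holds. \emph{We assume from now on that $H\zeta\le B$.} Then $\zeta\le1$, so $K\ge16H$ and $L\ge128$. Each of $42$, $dH$ and $\sqrt\iota$ is at most $L$, so $\rho\le L^3$.

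\subsection{Three Lemmas}

The first lemma accounts for the feature error and for the truncation of rewards. Write $\Tc V(s,\ba)=\E[\min\{R,H\}+V(s')\mid s,\ba]$.

\begin{lemma}[Bias]\label{lem:bias}
For measurable $V:\cS\to[-B,B]$, both $\T V$ and $\Tc V$ are uniformly within $\zeta$ of $\pair{\hpsi,v[V]}$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:linear}, $|\T V-\pair{\hpsi,v[V]}|\le3\epsilon\sqrt d\,B\le3d\sqrt{B/K}\le3\zeta/4$. The reward of a segment is at most its length, so $0\le\T V-\Tc V\le\sum_{h>H}q_h\le B\gamma^H\le\zeta/4$.
\end{proof}

The second lemma controls the regression. Let $\cV$ consist of the function equal to $B$ on $\cS$ and the functions
\[
V_{w,A}(s)=\operatorname{clip}_{[-B,B]}\Big(\max_{\ba}\big\{\pair{\hpsi(s,\ba),w}+\norm{A\hpsi(s,\ba)}\big\}\Big),
\]
where $w\in\R^{2d}$ and $A\in\R^{2d\times2d}$ have all entries in $[-L^3,L^3]$. Here $\operatorname{clip}$ is the projection onto the interval.

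\begin{lemma}[Regression]\label{lem:regression}
With probability at least $1-p/2$, we have $\norm{w_k[V]-v[V]}_{\Lambda_k}\le\rho$ for all $k\in[K]$ and $V\in\cV$.
\end{lemma}

The third lemma bounds the expected bonuses defined in \eqref{eq:Sm}.

\begin{lemma}[Reciprocal determinant]\label{lem:potential}
With probability at least $1-p/2$, we have $\sum_{k=1}^Km_k^2\le6dH\iota$.
\end{lemma}

Lemmas~\ref{lem:regression} and~\ref{lem:potential} are proved in Sections~\ref{app:regression} and~\ref{app:potential}.

\subsection{Proof of Theorem~\ref{thm:main}}

With probability at least $1-p$, the conclusions of both lemmas hold. Suppose that they do, and fix $k$. Whenever $u<H$ and $V^k_{u+1}\in\cV$, Lemmas~\ref{lem:bias} and~\ref{lem:regression} and the Cauchy--Schwarz inequality give, at every $(s,\ba)$,
\begin{equation}\label{eq:sandwich}
-\zeta\;\le\;U^k_u-\T V^k_{u+1}\;\le\;2\rho\norm{\hpsi}_{\Lambda_k^{-1}}+\zeta .
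\end{equation}

\paragraph{Optimism.}
Fix an augmented policy $\pi$. We show by backward induction on $u\in[H]$ that
\begin{equation}\label{eq:optimism}
V^k_u\in\cV\qquad\text{and}\qquad V^k_u\ge V^\pi-(H-u)\zeta .
\end{equation}
This is clear for $u=H$. Assume it for $u+1$. By \eqref{eq:sandwich} and \eqref{eq:renewal},
\[
U^k_u(s,\ba^\pi(s))\ge\T V^k_{u+1}(s,\ba^\pi(s))-\zeta\ge V^\pi(s)-(H-u)\zeta .
\]
Since $B\ge V^\pi(s)$, the inequality in \eqref{eq:optimism} follows. It implies $V^k_u\ge-H\zeta\ge-B$. Hence $V^k_u=V_{w,A}$ with $w=w_k[V^k_{u+1}]$ and $A=\rho\Lambda_k^{-1/2}$. As $\Lambda_k\succeq I$, we have $\norm{w}\le KH\cdot2H\le L^3$, and the entries of $A$ are at most $\rho\le L^3$ in absolute value. So $V^k_u\in\cV$, which completes the induction. Taking the supremum over $\pi$ gives $V^*\le V^k_1+H\zeta$.

\paragraph{The gap of one episode.}
For $u<H$, the greedy choice of $\ba^k_u$ and the upper bound in \eqref{eq:sandwich} give
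\[
V^k_u(s^k_u)\le\T V^k_{u+1}(s^k_u,\ba^k_u)+2\rho\norm{x^k_u}_{\Lambda_k^{-1}}+\zeta ,
\]
and this is trivially true when $s^k_u=\bot$. The functions in \eqref{eq:sandwich} are determined before episode $k$, and \eqref{eq:sandwich} holds at every $(s,\ba)$. The last display therefore holds on every possible trajectory of episode $k$, and we may apply $\E_k$. Since $\E_k\T V^k_{u+1}(s^k_u,\ba^k_u)=\E_k[R^k_u+V^k_{u+1}(s^k_{u+1})]$, the sum over $u<H$ telescopes:
\[
V^k_1(s^k_1)\le\E_k\sum_{u<H}R^k_u+\E_kV^k_H(s^k_H)+2\rho\,\E_kS_k+(H-1)\zeta .
\]
The first term on the right is at most $V^{\bpi^k}(s^k_1)$. The second is at most $B\gamma^{H-1}\le\zeta$, because $s^k_H\ne\bot$ requires the episode to survive $H-1$ rounds. Together with optimism, this gives $\Delta_k\le2\rho\,\E_kS_k+2H\zeta$. We also have $\Delta_k\le B\le2\rho$, so
\[
\Delta_k\le2\rho\,m_k+2H\zeta .
\]

\paragraph{Summation.}
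By Lemma~\ref{lem:potential} and the Cauchy--Schwarz inequality,
\[
\cR_K\le2\rho\sqrt{6dHK\iota}+2KH\zeta=84\sqrt6\;\iota\sqrt{d^3H^3K}+8d\sqrt{H^3K}\le214\,\iota\sqrt{d^3H^3K}.
\]
This proves the theorem. \qed

\begin{remark}
Like the pseudocode in~\cite{RM}, we clip $Q^k_u$ only from above. If it is also clipped at zero, use $[0,B]$ in the definition of $V_{w,A}$. The same proof applies, because the upper bound $\T V^k_{u+1}+2\rho\norm{\hpsi}_{\Lambda_k^{-1}}+\zeta$ on $U^k_u$ is then nonnegative.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:regression}}\label{app:regression}

Put $\kappa=\rho/6=7dH\sqrt\iota$. For $\norm{z}\le1$ and $V\in\cV$, define
\[
\eta_\tau(V)=y_\tau(V)-\Tc V(s_\tau,\ba_\tau),\qquad g_\tau(z,V)=\pair{z,x_\tau}\,\eta_\tau(V)-\kappa\pair{z,x_\tau}^2 .
\]
We first show that, with probability at least $1-p/2$,
\begin{equation}\label{eq:offset}
\sum_{\tau\le N^k}g_\tau(z,V)\le4\kappa\qquad\text{for all }k\in[K],\ \norm{z}\le1,\ V\in\cV.
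\end{equation}

\paragraph{A fixed pair.}
Fix $k$, $z$ and $V$. Given the history up to the choice of $\ba_\tau$, the vector $x_\tau$ is known, and $y_\tau(V)\in[-H,2H]$ has mean $\Tc V(s_\tau,\ba_\tau)$. With $\alpha=8\kappa/(9H^2)$, Fact~\ref{fact:hoeffding} bounds the conditional mean of $e^{\alpha g_\tau}$ by
\[
\exp\big((\tfrac98H^2\alpha^2-\alpha\kappa)\pair{z,x_\tau}^2\big)=1.
\]
By Fact~\ref{fact:markov}, the sum in \eqref{eq:offset} exceeds $\kappa$ with probability at most $e^{-\alpha\kappa}=e^{-392d^2\iota/9}\le L^{-43d^2}$.

\paragraph{Rounding.}
Round every coordinate of $(z,w,A)$ toward zero to a multiple of $1/L$. For the constant function, round only $z$. There are $4d+4d^2\le8d^2$ coordinates, so at most $2(2L^4+1)^{8d^2}\le L^{40d^2}$ rounded pairs $(z,V)$ arise. Outside an event of probability $KL^{-3d^2}\le p/2$, the sum in \eqref{eq:offset} is at most $\kappa$ for all rounded pairs and all $k$.

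Rounding preserves $\norm{z}\le1$ and moves each of $z,w,A$ by at most $2d/L$, in Euclidean or Frobenius norm. It therefore moves $V$ by at most $4d/L$ uniformly, and $\eta_\tau(V)$ by at most $8d/L$. Since $|\eta_\tau|\le3H$ and $|\pair{z,x_\tau}|\le1$, it moves $g_\tau$ by at most
\[
\frac{2d}{L}\,(3H+4+2\kappa)\le\frac{3\kappa}{KH}.
\]
There are at most $KH$ terms, so \eqref{eq:offset} follows.

\paragraph{The regression error.}
Assume \eqref{eq:offset}, and fix $k$ and $V\in\cV$. Write $v=v[V]$ and $e=w_k[V]-v$. We may assume $e\ne0$. The vector $z=e/\norm{e}_{\Lambda_k}$ satisfies $\norm{z}^2+\sum_\tau\pair{z,x_\tau}^2=1$, where sums run over $\tau\le N^k$. Thus $\sum_\tau\pair{z,x_\tau}\eta_\tau(V)\le5\kappa$ by \eqref{eq:offset}, and $\sum_\tau|\pair{z,x_\tau}|\le\sqrt{KH}$. By Lemma~\ref{lem:bias}, $y_\tau(V)-\pair{x_\tau,v}$ is within $\zeta$ of $\eta_\tau(V)$. Hence
\begin{align*}
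\norm{e}_{\Lambda_k}=\pair{z,\Lambda_ke}
&=\sum_\tau\pair{z,x_\tau}\big(y_\tau(V)-\pair{x_\tau,v}\big)-\pair{z,v}\\
&\le5\kappa+\zeta\sqrt{KH}+3\sqrt d\,B\;\le\;5\kappa+7dH\;\le\;\rho .
\end{align*}
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

The matrix $G=\Lambda_k^{-1/2}(\Lambda_{k+1}-\Lambda_k)\Lambda_k^{-1/2}$ is positive semidefinite, and its trace is $\sum_{u\le H}\norm{x^k_u}^2_{\Lambda_k^{-1}}\ge S_k^2/H$. Expanding the product over its eigenvalues gives $\det(I+G)\ge1+\operatorname{tr}G$. Therefore
\[
\frac{\det\Lambda_k}{\det\Lambda_{k+1}}=\frac1{\det(I+G)}\le1-\frac{S_k^2}{H+S_k^2}.
\]
By the Cauchy--Schwarz inequality and $0\le S_k\le H$,
\[
\E_k\frac{S_k^2}{H+S_k^2}\;\ge\;\frac{(\E_kS_k)^2}{\E_k[H+S_k^2]}\;\ge\;\frac{(\E_kS_k)^2}{H(1+\E_kS_k)}\;\ge\;\frac{m_k^2}{2H}.
\]
This proves \eqref{eq:contraction}. Since $m_k$ is known at the start of episode $k$, the variables $Z_k=m_k^2/(2H)-\log(\det\Lambda_{k+1}/\det\Lambda_k)$ satisfy $\E_ke^{Z_k}\le1$. By Fact~\ref{fact:markov}, outside an event of probability $e^{-\iota}\le p/2$,
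\[
\frac1{2H}\sum_{k=1}^Km_k^2\le\log\det\Lambda_{K+1}+\iota\le2d\log(1+KH)+\iota\le3d\iota .
\]
This proves the lemma. \qed

\subsection{Two Basic Facts}

\begin{fact}[Hoeffding's lemma, \cite{Hoeffding}]\label{fact:hoeffding}
If $Y$ takes values in an interval of length $\ell$, then $\E e^{t(Y-\E Y)}\le e^{t^2\ell^2/8}$ for all $t\in\R$.
\end{fact}

\begin{fact}\label{fact:markov}
Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\mathcal G_i)$, with $\E[e^{Z_i}\mid\mathcal G_{i-1}]\le1$ for all $i$. Then $\sum_iZ_i>t$ with probability at most $e^{-t}$.
\end{fact}

\begin{proof}
Successive conditioning gives $\E\exp(\sum_iZ_i)\le1$. Apply Markov's inequality.
\end{proof}

\end{document}
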